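# Counting Pure Invincible Strategies of Iterated Prisoner's Dilemma

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Iterated Prisoner's Dilemma (IPD), call a strategy invincible if, from every initial history, no opponent can earn a higher long-run average payoff than it does. Wang and Lin characterized invincibility for memory one, where four of the sixteen pure strategies have this property. Pure strategies of memory two and three have since been studied by computer. We prove that the proportion of invincible strategies among the $2^{4^n}$ pure memory-$n$ strategies is $2^{-\Theta(4^n/n)}$. In one direction, we construct a set of at most $(2+o(1))4^n/n$ histories such that every strategy that defects on this set is invincible. In the other, we show that almost every pure strategy needs $\Omega(4^n/n)$ changes to become invincible. We also count the pure friendly rivals, which are the invincible strategies that cooperate with themselves in the limit of rare errors. Their proportion has the same exponent up to a factor $1+o(1)$.

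## 1 Introduction

In the Prisoner's Dilemma, two players simultaneously choose to cooperate (C) or defect (D) and are paid according to Table 1, where $T>R>P>S$ and $2R>T+S$.

|       | C       | D       |
|-------|---------|---------|
| **C** | $(R,R)$ | $(S,T)$ |
| **D** | $(T,S)$ | $(P,P)$ |

*Table 1: Payoffs of one round.*

Some of the best known strategies for the iterated game cannot be outscored in the long run. Tit-for-tat, the winner of Axelrod's tournaments (Axelrod 1984), is an example. Interest in this property grew with the extortionate strategies of Press and Dyson (2012). Strategies that have it have been called unbeatable (Duersch, Oechssler, and Schipper 2012), competitive (Hilbe, Traulsen, and Sigmund 2015), defensible (Yi, Baek, and Choi 2017) and invincible (Wang and Lin 2017).

Wang and Lin showed that, apart from edge cases, a memory-one strategy is invincible exactly when its cooperation probabilities satisfy $p_{DD}=0$ and $p_{CD}+p_{DC}\le1$. They observed that such strategies are plentiful, and suggested searching among them for strategies with high payoffs. Their edge cases also settle the pure strategies. A pure memory-one strategy is invincible from every initial state exactly when it defects after CD and after DD. So invincibility fixes half of the table and leaves the other half free.

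We determine how far this freedom extends when a strategy remembers $n$ rounds, so that its table has $4^n$ entries. Invincibility is always required from every initial history, and the results are for large $n$.

1. Fixing a $(2+o(1))/n$ fraction of the table guarantees invincibility, whatever the other entries are. This is optimal within a factor $2+o(1)$ (Theorem 1).
2. The proportion of pure strategies that are invincible is $2^{-\Theta(4^n/n)}$. Almost every pure strategy needs an $\Omega(1/n)$ fraction of its entries changed to become invincible, even if the changes are tailored to it and may be randomized (Theorem 2).
3. Overwriting a fixed $O(2^{-n/5})$ fraction of the table makes any pure invincible strategy cooperate with itself in the limit of rare errors, and keeps it invincible (Theorem 3).

To our knowledge, the order of these exponents was not previously known. Most of the work goes into the upper bound in the second result.

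Section 2 reviews the model and the earlier enumerations, and Section 3 expresses invincibility through cyclic words. Section 4 counts invincible strategies and Section 5 counts friendly rivals.

## 2 Background

### 2.1 Iterated Prisoner's Dilemma

Write $C=1$ and $D=0$. An *outcome* is a letter $s=(a(s),b(s))$ of $\Sigma=\{0,1\}^2$, where $a(s)$ is the action of player X and $b(s)$ is that of the opponent Y. Put
$$g(s)=a(s)-b(s),$$
and extend $g$ additively to words. In a round with outcome $s$, Y earns $(T-S)g(s)$ more than X. The particular payoff values therefore play no role in what follows.

### 2.2 Enumerations of Pure Strategies

Suppose that each intended action is flipped independently with probability $\varepsilon\in(0,1/2)$. Two strategies of bounded memory then define a Markov chain with a unique stationary distribution. Following Yi, Baek, and Choi (2017) and Murase and Baek (2020), a strategy is

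- *efficient* if, against itself, the stationary probability of CC tends to 1 as $\varepsilon\to0$;
- a *friendly rival* if it is efficient and is invincible in the game without errors;
- *successful* if it is a friendly rival and its payoff advantage over Always Cooperate has a positive limit as $\varepsilon\to0$.

Among the 65,536 pure memory-two strategies, 2,144 are invincible and 8 are friendly rivals. Using a supercomputer, Murase and Baek (2020) found 7,018,265,885,034 friendly rivals among the $2^{64}$ pure memory-three strategies. They later reported that, for memory up to three, the proportion of invincible strategies tends to fall as memory grows (Murase and Baek 2023).

We need one result from this literature, and only in Section 5.

**Fact** (Yi, Baek, and Choi 2017). There is a successful pure memory-two strategy, called TFT-ATFT.

## 3 Memory-$n$ Strategies

A *history* is a word $w\in\Sigma^n$, with the oldest outcome first. A *memory-$n$ strategy* is a map $\sigma:\Sigma^n\to[0,1]$ giving the probability of cooperation. It is *pure* if all its values are 0 or 1.

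**Definition 1 (Invincible Strategy).** A memory-$n$ strategy is invincible if, for every initial history and every strategy of Y, of any memory, the outcomes $s_1,s_2,\dots$ of the game without errors satisfy
$$\limsup_{t\to\infty}\frac1t\,\mathbb E\,g(s_1\cdots s_t)\le0 .$$

We identify a cyclic word with its periodic repetition. A *factor* is a block of consecutive letters, and a *window* is a factor of length $n$. We will also use partial tables, in which some entries are a blank symbol $*$.

**Definition 2 (Exploit).** A cyclic word $u$ is *consistent* with a table $\sigma$ if $\sigma(w)=a(s)$ whenever a window $w$ of $u$ is followed by the letter $s$. It is an *exploit* of $\sigma$ if also $g(u)>0$.

The following cycle criterion is standard.

**Lemma 1.** A strategy with an exploit is not invincible. A pure strategy with no exploit is invincible.

**Proof.** Starting from a window of an exploit $u$, Y can make the play repeat $u$ forever. The average of $g$ is then positive.

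A play against a pure strategy is a walk on $\Sigma^n$. It decomposes into closed walks and a path with fewer than $4^n$ steps. Each closed walk spells a consistent cyclic word. If there is no exploit, the total of $g$ is therefore always less than $4^n$. ∎

## 4 Invincible Strategies

### 4.1 A Sufficient Condition

Our construction uses a sparse set of words that no infinite sequence avoids. Optimal sets of this kind are due to Mykkeltveit (1972). The simpler device of selecting a least factor, known as winnowing (Schleimer, Wilkerson, and Aiken 2003), is enough here.

**Theorem 1.** There is a set $Z$ of at most $(2+o(1))4^n/n$ histories such that every memory-$n$ strategy that vanishes on $Z$ is invincible. Conversely, if prescribing pure actions on a set $Z'$ makes every pure completion invincible, then $|Z'|\ge(1-o(1))4^n/n$.

**Proof.** *Construction.* Let $L=\lceil\sqrt n\rceil$ and $\ell=n-L$. Given a linear order on $\Sigma^L$, call a word of length $\ell$ *marked* if its first factor of length $L$ is least among its factors of that length.

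In a uniformly random word, two given positions carry the same factor of length $L$ with probability $4^{-L}$. For a uniformly random order, the expected proportion of marked words is thus at most
$$\frac1{\ell-L+1}+\ell^2\,4^{-L}=\frac{1+o(1)}n .$$
Fix an order that achieves this bound. Every infinite word contains a marked factor, which starts at an occurrence of its least factor of length $L$.

Put a history in $Z$ if either

1. X defected in its last $L$ rounds, or
2. for some $0\le i<L$, X defected in its last $i$ rounds, and the $\ell$ outcomes before these form a marked word.

Then
$$\frac{|Z|}{4^n}\le 2^{-L}+\sum_{i\ge0}2^{-i}\,\frac{1+o(1)}n=\frac{2+o(1)}n .$$
Every play eventually produces a marked word. A strategy that vanishes on $Z$ then defects for $L$ rounds by the second rule, and forever afterwards by the first. It cooperates only finitely often, so it is invincible by bounded convergence.

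*Lower bound.* By symmetry and the central limit theorem, $(1/2-o(1))4^{n+1}$ words of length $n+1$ have $g>0$. They form at least $(2-o(1))4^n/n$ rotation classes.

Within a class, the first $n$ letters $w$ of a word $ws$ determine $s$, since the number of copies of each letter is fixed. So the assignments $\sigma(w)=a(s)$, for $ws$ in the class, do not conflict with one another. They would create an exploit, so one of them must conflict with the prescription on $Z'$. Each $w\in Z'$ rules out only two words $ws$. Hence $2|Z'|\ge(2-o(1))4^n/n$. ∎

This lower bound applies only to a prescription that works for all completions. To count invincible strategies, we must show that a single random table has so many exploits that no small set of entries meets them all.

### 4.2 Paths in a Random Butterfly

The *butterfly of depth $d$* has layers $0,\dots,d$. The vertices of layer $i$ are the pairs of words over $\Sigma$
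$$(x_{i+1}\cdots x_d\,;\,z_1\cdots z_i).$$
For $i<d$ and each $s\in\Sigma$, this vertex has an edge with letter $s$ to $(x_{i+2}\cdots x_d\,;\,z_1\cdots z_is)$. There is exactly one path from each *entry* $x\in\Sigma^d$ in layer 0 to each *exit* $z\in\Sigma^d$ in layer $d$.

A *$p$-labelling* gives each vertex outside layer $d$ an independent label $0$, $1$ or $*$, with probabilities $p$, $p$ and $1-2p$. An edge with letter $s$ is *open* if its initial vertex has label $a(s)$. An *open path* is an entry-to-exit path with all edges open.

Butterflies with random faults have been studied in network routing (Karlin, Nelson, and Tamaki 1994; Cole, Maggs, and Sitaraman 1995). We prove directly the estimate we need. The proof measures a set of entries by a minimum cut in a tree, in the spirit of Lyons (1990).

**Lemma 2.** There is $\alpha>0$ such that, for every $d$, a $0.4$-labelled butterfly of depth $d$ has no open path with probability at most $\exp(-\alpha4^d)$.

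**Proof.** *Constants.* Let $p=0.4$. Since $8p/3>1$, we can fix $\theta,\delta\in(0,1)$ with
$$p\,(1-e^{-8\theta/3})\ge\theta(1+\delta).\tag{1}$$
Let $J$ be a large integer. For $d\le J$, put $\delta_d=\delta$ and $\kappa_d=(3/2)^d$. For $d>J$, put
$$\delta_d=\delta_{d-1}/2,\qquad \kappa_d=\frac{4\kappa_{d-1}}{1+\delta_{d-1}} .$$
Then $\kappa_{J+i}\ge e^{-2}(3/2)^J4^i$, so $\inf_d\kappa_d/4^d>0$. For $d=J+i>J$ we have
$$1-e^{-\theta\delta_d}\ge\theta\delta2^{-i-1},\qquad \theta\delta_d\kappa_d\ge\theta\delta e^{-2}(3/2)^J2^i .$$
We can therefore fix $J$ so large that
$$e^{-\theta\delta_d}+e^{-\theta\delta_d\kappa_d}\le1\qquad\text{for all }d>J.\tag{2}$$

*A measure of size.* For $A\subseteq\Sigma^d$ and $s\in\Sigma$, let $A_s=\{x:xs\in A\}$. Define $F_0(A)=|A|\in\{0,1\}$ and
$$F_d(A)=\min\Big\{\kappa_d,\ \sum_{s\in\Sigma}F_{d-1}(A_s)\Big\}.$$
Then $F_d(A)\ge1$ for nonempty $A$. Also $F_d(\Sigma^d)=\kappa_d$, because $\kappa_d\le4\kappa_{d-1}$.

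Let $\pi$ delete the first letter of a word. For $d\ge2$ we have $(\pi A)_s=\pi(A_s)$. Let $A^\circ$ be the random subset that keeps each element of $A$ independently with probability $p$. We claim that, for $d\ge1$,
$$\mathbb E\exp\big(-4\theta F_{d-1}(\pi A^\circ)\big)\le\exp\big(-\theta(1+\delta_d)F_d(A)\big).\tag{3}$$
We may assume that $A\ne\emptyset$.

*Proof of (3) for $d\le J$.* We use two facts.

- For every $B\subseteq\Sigma^d$, we have $F_{d-1}(\pi B)\ge\frac23F_d(B)$. This holds for $d=1$ since $\kappa_1=3/2$. It follows for $d\le J$ by induction, since $\kappa_{d-1}=\frac23\kappa_d$.
- There are weights $\mu(x)\in[0,1]$ on $A$ with $\mu(A)=F_d(A)$ and $\mu(B)\le F_d(B)$ for all $B\subseteq A$. To obtain them inductively, take the weights for the sets $A_s$ and multiply them by $F_d(A)/\sum_sF_{d-1}(A_s)\le1$.

Hence $4F_{d-1}(\pi A^\circ)\ge\frac83\mu(A^\circ)$. By concavity of $1-e^{-t}$, the left side of (3) is at most
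$$\prod_{x\in A}\Big(1-p\big(1-e^{-8\theta\mu(x)/3}\big)\Big)\le\exp\big(-p(1-e^{-8\theta/3})F_d(A)\big).$$
Now apply (1).

*Proof of (3) for $d>J$.* Put $\Phi=\sum_sF_{d-1}(A_s)$. We use the inequality $e^{-\min(u,v)}\le e^{-u}+e^{-v}$, the independence of the four sets $(A_s)^\circ$, and (3) for $d-1$. They bound the left side of (3) by
$$e^{-4\theta\kappa_{d-1}}+e^{-\theta(1+\delta_{d-1})\Phi}=e^{-\theta(1+2\delta_d)\kappa_d}+e^{-\theta(1+2\delta_d)\Phi}.$$
The smaller of $\kappa_d$ and $\Phi$ is $F_d(A)\ge1$, and the larger is at least $\kappa_d$. So this expression is at most
$$e^{-\theta(1+\delta_d)F_d(A)}\big(e^{-\theta\delta_d}+e^{-\theta\delta_d\kappa_d}\big),$$
and (2) gives (3).

*Open paths.* Let $\psi_d(A)$ be the probability that no open path starts in $A$. We show by induction that $\psi_d(A)\le e^{-\theta F_d(A)}$. This is clear for $d=0$.

Layers $1,\dots,d$ form four independently labelled butterflies of depth $d-1$, one for each value $s$ of $z_1$. In the one indexed by $s$, the entries reached from $A$ form the set
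$$A^{(s)}=\pi\{x\in A: x\text{ has label }a(s)\}.$$
Each $A^{(s)}$ is distributed as $\pi A^\circ$. By induction, Hölder's inequality and (3),
$$\psi_d(A)\le\mathbb E\prod_{s\in\Sigma}e^{-\theta F_{d-1}(A^{(s)})}\le\mathbb E\,e^{-4\theta F_{d-1}(\pi A^\circ)}\le e^{-\theta F_d(A)}.$$
Taking $A=\Sigma^d$ gives the bound $e^{-\theta\kappa_d}$, as required. ∎

Next we turn this estimate into a flow that overloads no vertex. The passage from a small failure probability to many disjoint paths is the sprinkling argument of Aizenman et al. (1983). Put $\lambda=15/16$.

**Lemma 3.** There is $\beta_0>0$ with the following property. In a $0.48$-labelled butterfly of any depth $K\ge1$, the path from $x$ to $z$ can be given a weight $\omega(x,z)$, determined by the labels, such that:

(a) $0\le\omega(x,z)\le\lambda^K$, and $\omega(x,z)=0$ unless the path is open;

(b) the paths through any vertex, including any entry or exit, have total weight at most 1;

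(c) $\mathbb E\,\omega(x,z)=\beta4^{-K}$ for all $x,z$, where $\beta=\beta(K)\in[\beta_0,1]$.

**Proof.** Replace each label by $*$ independently with probability $1/16$. This gives a $0.45$-labelling. In it, let $N$ be the largest number of open paths that are pairwise disjoint outside layer $K$.

By Menger's theorem, some $N$ vertices outside layer $K$ meet all open paths. A further independent erasure with probability $1/9$ would give a $0.4$-labelling, and would blank all these vertices with probability $9^{-N}$. Jensen's inequality and Lemma 2 give
$$9^{-\mathbb EN}\le\mathbb E\,9^{-N}\le e^{-\alpha4^K}.$$
Hence $\mathbb EN\ge\alpha4^K/\ln9$.

In the $0.45$-labelling, choose a family of $N$ such paths uniformly at random. Let $\omega(x,z)$ be one quarter of the probability that the family contains the path from $x$ to $z$, conditional on the original labels.

A chosen path must be open originally and must keep all its $K$ labels, which gives (a). An exit lies on at most four chosen paths and any other vertex on at most one, which gives (b).

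For (c), regard $\Sigma$ as the group $\mathbb Z_2^2$ and fix $\xi,\zeta\in\Sigma^K$. Add $\xi_j$ to every coordinate $x_j$ and $\zeta_j$ to every coordinate $z_j$. Also add $a(\zeta_{i+1})$ modulo 2 to the nonblank labels in layer $i$. This preserves the graph, openness and the distribution of the labels. These maps act transitively on the $16^K$ paths, so all paths have the same expected weight. Thus (c) holds with $\beta=\mathbb EN/4^{K+1}$. ∎

### 4.3 Exploits of a Random Table

Let $\tau:\Sigma^n\to\{0,1,*\}$ have independent entries, with probabilities $0.48$, $0.48$ and $0.04$. Let $\Gamma(\tau)$ be the least size of a set of histories that contains a window of every exploit of $\tau$.

**Lemma 4.** There is $c_0>0$ such that $\mathbb E\,\Gamma(\tau)\ge c_04^n/n$ for all large $n$.

**Proof.** Put $K=\lfloor n/4\rfloor$, $W=4^K$ and $m=503$. We build exploits by joining $m$ paths from butterflies of depth $K$.

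**Step 1: butterflies inside the table.** For $y\in\Sigma^{n-K}$, map the vertex $(x_{i+1}\cdots x_K;z_1\cdots z_i)$ to the history
$$x_{i+1}\cdots x_K\;y\;z_1\cdots z_i .$$
Let $B(y)$ be the image of layers $0,\dots,K-1$. Call $y$ *regular* if the map is injective on the union of these layers. In that case $\tau$ induces a $0.48$-labelling of the butterfly.

A *link* is a word $e=xyz$ with $|x|=|z|=K$ and $|y|=n-K$. It leads from the history $xy$ to the history $yz$. If $y$ is regular, let $f(e)$ be the weight $\omega(x,z)$ from Lemma 3. Otherwise let $f(e)=0$. Thus $f(e)$ depends only on the entries of $\tau$ in $B(y)$. Lemma 3(b) has two consequences.

- **(F1)** The links leaving any history have total weight at most 1, and so do the links entering it.
- **(F2)** The links that have a given history among their first $K$ windows have total weight at most $K$. Indeed, the history and its layer determine both $y$ and the vertex.

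The *core* of $y$ is the block of $K$ letters just before its last $K$ letters. Since $|y|\ge3K$, the core has at least $K$ letters of $y$ on each side. If a history lies in layer $i$ of $B(y)$ and in layer $i'$ of $B(y')$, then $y$ and $y'$ occur in it with a shift of $|i-i'|<K$. This gives a third property.

- **(F3)** In this situation, the core of $y$ occurs as a factor of $y'$, at distance $|i-i'|<K$ from the position of the core of $y'$.

**Step 2: weighted exploits.** Consider cyclic words $u=u_1\cdots u_m$ with a fixed origin, made of *blocks* $u_i\in\Sigma^K$. Indices are taken modulo $m$. Let $e_i(u)$ be the link of $u$ that ends with $u_i$, and let $y_i(u)$ be its middle part. The core of $y_i(u)$ is $u_{i-2}$.

Call $u$ *generic* if each block occurs as a factor at only one of the $mK$ positions of $u$. By (F3), for generic $u$ all the $y_i(u)$ are regular and the sets $B(y_i(u))$ are pairwise disjoint.

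Let $\mathcal U$ be the set of generic $u$ with $g(u)>0$. A uniformly random $u$ fails to be generic with probability at most $m^2K/W$. It has $g(u)>0$ with probability $1/2-o(1)$. So $|\mathcal U|\ge W^m/3$ for large $n$. Put
$$h(u)=\prod_{i=1}^m f(e_i(u)),\qquad H=\sum_{u\in\mathcal U}h(u).$$
Every $u\in\mathcal U$ with $h(u)>0$ is an exploit of $\tau$. The factors of $h(u)$ are independent, so Lemma 3(c) gives
$$\mathbb EH\ge\beta_0^m/3.\tag{4}$$

For a link $e$, let
$$G(e)=\sum_{v\in\mathcal U:\ e_1(v)=e}\ \prod_{i=2}^m f(e_i(v)),$$
and let
$$V=\sum_e f(e)G(e)^2=\sum_{u\in\mathcal U}h(u)\,G(e_1(u)).$$

Take a set of $\Gamma(\tau)$ histories that meets all exploits. Let $\mathcal E$ be the set of links with one of their first $K$ windows in it. By (F2), $\sum_{e\in\mathcal E}f(e)\le K\Gamma(\tau)$.

Every $u\in\mathcal U$ with $h(u)>0$ has a link in $\mathcal E$, and $\mathcal U$ is invariant under rotation by one block. By the Cauchy–Schwarz inequality,
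$$H\le m\sum_{e\in\mathcal E}f(e)G(e)\le m\sqrt{K\,\Gamma(\tau)\,V}.$$
Taking expectations and applying Cauchy–Schwarz again,
$$(\mathbb EH)^2\le m^2K\;\mathbb E\Gamma(\tau)\;\mathbb EV.\tag{5}$$

**Step 3: the second moment.** We show that, for large $n$ and every $u\in\mathcal U$,
$$\mathbb E\big[h(u)\,G(e_1(u))\big]\le101\cdot4^{-n}\,\mathbb E\,h(u).\tag{6}$$

Suppose that $e_1(u)$ leads from $w_-$ to $w_+$. Each $v$ in the sum $G(e_1(u))$ is determined by its chain of links $e_2(v),\dots,e_m(v)$, which leads from $w_+$ to $w_-$. Call a block $v_i$, with $2\le i\le m$, *old* if it is a factor of the cyclic word $u$. There are at most $mK$ such factors.

*Case 1: $v$ has at least 100 old blocks.* Choose 100 old indices, in at most $2^m$ ways. Sum over all chains that start at $w_+$ and have old blocks at these indices, dropping every other condition.

Each step contributes a factor at most 1 by (F1). A step at a chosen index contributes at most $mK\lambda^K$ by Lemma 3(a). So, for every $\tau$, these $v$ contribute to $G(e_1(u))$ at most
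$$2^m(mK\lambda^K)^{100}\le4^{-n}.$$
The last inequality holds for large $n$, because $\lambda^{100}<4^{-4}$ and $n\le4K+3$.

*Case 2: $v$ has at most 99 old blocks.* Divide $v_2,\dots,v_{501}$ into 100 consecutive groups of five. Some group $v_j,\dots,v_{j+4}$ contains no old block. Fix this $j$. The five blocks are the cores of $y_{j+2}(v),\dots,y_{j+6}(v)$.

By (F3), the five corresponding sets $B(y_i(v))$ are disjoint from all the sets $B(y_k(u))$. Since $v$ is generic, they are also disjoint from each other and from the remaining sets $B(y_k(v))$. The weights of these five links are therefore independent of each other and of all other factors in
$$h(u)\prod_{i=2}^m f(e_i(v)).$$
Each has mean at most $1/W$. So replacing their product by $W^{-5}$ can only increase the expectation.

After this replacement, enlarge the sum to all chains of $m-1$ links from $w_+$ to $w_-$. Such a chain consists of an initial part leaving $w_+$, the five links, and a possibly empty final part entering $w_-$. For every $\tau$, (F1) shows that the initial parts have total weight at most 1, and so do the final parts.

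Since $5K\ge n$, exactly $4^{5K-n}$ chains of five links join any two given histories. The contribution of this $j$ to the left side of (6) is therefore at most
$$W^{-5}\,4^{5K-n}\;\mathbb E\,h(u)=4^{-n}\,\mathbb E\,h(u).$$

Adding Case 1 and the 100 choices of $j$ proves (6). Summing (6) over $u$ gives $\mathbb EV\le101\cdot4^{-n}\,\mathbb EH$. By (5) and (4),
$$\mathbb E\,\Gamma(\tau)\ge\frac{4^n\,\mathbb EH}{101\,m^2K}\ge\frac{\beta_0^m}{303\,m^2}\cdot\frac{4^n}n .\qquad∎$$

### 4.4 The Number of Invincible Strategies

We can now prove the main theorem. Let $\varphi_n$ be the proportion of pure memory-$n$ strategies that are invincible.

**Theorem 2.** There is an absolute constant $c>0$ such that, for all large $n$,
$$2^{-(2+o(1))4^n/n}\ \le\ \varphi_n\ \le\ 2^{-c\,4^n/n}.$$
The upper bound holds even for the proportion of pure strategies that differ in at most $c\,4^n/n$ entries from some invincible memory-$n$ strategy, pure or not.

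The proof converts Hamming distance into probability by using the slack that the blanks provide. This idea comes from percolation theory, where Grimmett and Piza (1997) use it for monotone events. We give a coupling version.

**Proof.** *Lower bound.* A proportion $2^{-|Z|}$ of the pure strategies vanish on the set $Z$ of Theorem 1.

*Upper bound.* Put $c=c_0/13$ and $r=c\,4^n/n$. Let $\mathcal A$ be the set of pure strategies that differ from some invincible memory-$n$ strategy in at most $r$ entries. Let $\varphi=|\mathcal A|/2^{4^n}$.

List the histories as $w_1,w_2,\dots$. For $\sigma$ uniform on $\mathcal A$, let $q_i$ be the conditional probability that $\sigma(w_i)=1$ given the earlier entries. The chain rule for entropy and Pinsker's inequality give
$$\ln(1/\varphi)\ge2\sum_i\mathbb E\,(q_i-\tfrac12)^2.\tag{7}$$

Generate $\sigma$ and $\tau$ together from independent uniform variables $U_i\in[0,1]$:

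- set $\sigma(w_i)=1$ if $U_i\le q_i$, and $\sigma(w_i)=0$ otherwise;
- set $\tau(w_i)=1$ if $U_i\le0.48$, $\tau(w_i)=0$ if $U_i>0.52$, and $\tau(w_i)=*$ otherwise.

Then $\sigma$ is uniform on $\mathcal A$, and $\tau$ is distributed as in Lemma 4. Call $w_i$ a *conflict* if $\tau(w_i)$ is neither blank nor equal to $\sigma(w_i)$. Given the earlier variables, a conflict has probability
$$\max\{0,\ |q_i-\tfrac12|-0.02\}\le\frac{(q_i-\frac12)^2}{0.08}.$$
By (7), the expected number of conflicts is at most $6.25\ln(1/\varphi)$.

Choose an invincible $\sigma'$ that differs from $\sigma$ in at most $r$ entries. By Lemma 1, no exploit of $\tau$ is consistent with $\sigma'$. So every exploit of $\tau$ has a window that is a conflict or is one of these entries. Hence
$$c_0\,4^n/n\le\mathbb E\,\Gamma(\tau)\le r+6.25\ln(1/\varphi).$$
It follows that $\ln(1/\varphi)\ge c\,4^n/n$, and so $\varphi_n\le\varphi\le2^{-c4^n/n}$. ∎

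### 4.5 Edge Cases

Definition 1 covers all initial histories, as does the defensibility criterion used in the enumerations of Section 2.2. It also agrees with the edge cases of Wang and Lin. They reject the pure strategies $(0,1,0,0)$ and $(1,1,0,0)$, which can lose when play starts at CD.

This requirement matters for Theorem 2. Suppose instead that play always starts from $n$ rounds of mutual defection. It then suffices to defect at the $2^n$ histories in which X never cooperated. The proportion of pure strategies that cannot lose from that one start is thus at least $2^{-2^n}$.

## 5 Friendly Rivals

The strategies of Theorem 1 end in permanent defection. We now show that self-cooperation can be added to any pure invincible strategy by changing a much smaller set of entries.

**Theorem 3.** For large $n$ there is a set $Q$ of $O(2^{-n/5}4^n)$ histories, with a prescribed action at each, such that overwriting any pure invincible memory-$n$ strategy on $Q$ gives a successful strategy.

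**Proof.** Let $\rho$ be TFT-ATFT. In a history $s_1\cdots s_n$, call a position $i\ge3$ a *departure* if $a(s_i)\ne\rho(s_{i-2}s_{i-1})$. Put $L=\lfloor n/5\rfloor$. Let $Q$ consist of the histories that have no departure in the last $L$ positions, together with those that have at most $L+5$ departures in all.

In a uniformly random history, the departure indicators are independent fair bits. Hoeffding's inequality gives
$$|Q|/4^n\le2^{-L}+e^{-(0.18-o(1))n}=O(2^{-n/5}).$$
Given a pure invincible $\sigma$, let $\sigma'$ follow $\rho$ on $Q$ and $\sigma$ elsewhere.

*Invincibility.* Following $\rho$ creates no new departure, so a play without errors never leaves $Q$. A cyclic word consistent with $\sigma'$ therefore has all its windows in $Q$ or none. It is consistent with $\rho$ in the first case and with $\sigma$ in the second. By Lemma 1, $\sigma'$ is invincible.

*Time spent outside $Q$.* Fix $n$, and let implied constants depend on $n$. Let X use $\sigma'$ with error rate $\varepsilon$ against any opponent. Call a history *clean* if it has no departure.

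Whatever the past, X's realized actions agree with $\rho$ in all of the next $n$ rounds with probability at least $2^{-n}\varepsilon^L$. Indeed, each of the first $L$ agreements has conditional probability at least $\varepsilon$. The history is then in $Q$, so each later agreement has conditional probability $1-\varepsilon$. After these $n$ agreements the history is clean.

Consider a stretch of $t=n\lceil\varepsilon^{-L-1}\rceil$ rounds. It contains no clean history with probability at most $\exp(-2^{-n}/\varepsilon)$.

After a clean history, and until the play leaves $Q$, every departure is an error of X. Leaving $Q$ therefore requires at least $L+6$ errors of X within $n$ consecutive rounds. The probability that this happens during the stretch is at most $t\,2^n\varepsilon^{L+6}=O(\varepsilon^5)$.

So the stretch ends outside $Q$ with probability $O(\varepsilon^5)$. In a stationary state, a player using $\sigma'$ thus intends the same action as $\rho$ except with probability $O(\varepsilon^5)$.

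*Limiting payoffs.* Let the opponent be $\sigma'$ or Always Cooperate, and let $\mathbf v$ be the stationary distribution of the last two outcomes. Let $\mathbf M$ be the transition matrix on $\Sigma^2$ obtained when every use of $\sigma'$ is replaced by $\rho$. Let $\mathbf v_\rho$ be the stationary distribution of $\mathbf M$.

The previous step gives $\|\mathbf v-\mathbf v\mathbf M\|_1=O(\varepsilon^5)$, and hence $\|\mathbf v-\mathbf v\mathbf M^2\|_1=O(\varepsilon^5)$. Every entry of $\mathbf M^2$ is at least $\varepsilon^4$, so
$$\|\mathbf v-\mathbf v_\rho\|_1\le O(\varepsilon^5)+(1-\varepsilon^4)\,\|\mathbf v-\mathbf v_\rho\|_1 .$$
Thus $\|\mathbf v-\mathbf v_\rho\|_1=O(\varepsilon)$. In self-play and against Always Cooperate, $\sigma'$ has the same limiting payoffs as $\rho$. Therefore $\sigma'$ is successful. ∎

**Corollary 1.** Let $\varphi_n'$ be the proportion of friendly rivals, or of successful strategies, among the pure memory-$n$ strategies. Then
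$$\log_2(1/\varphi'_n)=\big(1+O(n2^{-n/5})\big)\log_2(1/\varphi_n)=\Theta(4^n/n).$$
Moreover, every pure memory-$n$ strategy can be made successful by changing at most a $(2+o(1))/n$ fraction of its entries.

**Proof.** Overwriting on $Q$ maps at most $2^{|Q|}$ strategies to any one strategy. So $2^{-|Q|}\varphi_n\le\varphi_n'\le\varphi_n$, and Theorem 2 gives the first claim. For the second, overwrite first on $Z$ and then on $Q$. ∎

## 6 Conclusion and Future Work

For pure memory-one strategies, invincibility from every initial history fixes half of the table. For memory $n$, the fraction that must be fixed falls to order $1/n$ and no further. The same order governs the number of pure invincible strategies and the distance from a typical pure strategy to an invincible one. Requiring self-cooperation under rare errors leaves the leading term of the exponent unchanged.

Our constant $c$ is very small, so the bounds say nothing numerical about short memories. We do not know whether $n4^{-n}\log_2(1/\varphi_n)$ converges. It also remains to close the factor of two in Theorem 1.
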